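\documentclass[a4paper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Rq}{Remark}

\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{A short proof of geometric ergodicity for some max-stable Markov chains on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-autoregressive recursions give spatial extremes an explicit dynamics in time. Koch and Robert deduced from Harris' theorem that such a recursion on the sphere, with max-stable innovations built from the von Mises--Fisher density, is geometrically ergodic in a weighted supremum norm. We give a direct proof, which consists in running two copies of the chain with the same innovations and applying Markov's inequality once. For the autoregressive coefficient $a\in(0,1)$ and the weight $1+\|h\|_\infty^\gamma$, $\gamma\in(0,1)$, it yields an explicit constant and the rate $a^\gamma$, which is optimal in this norm. A variant gives the same rate on a compact metric space for independent, identically distributed, positive and continuous innovations whose supremum has a finite moment of order $\gamma$.
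\end{abstract}

\section{Introduction}

Max-stable processes describe the extremes of a quantity observed over a region. To let them evolve in time, \cite{EKR} built a class of models whose Markovian members are spatial versions of the max-autoregressive process of \cite{DR}. When the region is the unit sphere, the field is rotated and damped at each step, and is then replaced by its pointwise maximum with an independent innovation. \citet[Theorem 3]{KR} proved that this chain is geometrically ergodic; the result also appears in Section 3.2 of the 2015 preprint version of \cite{EKR}. Their proof, which is the only one we know of, checks a drift condition and a total variation bound on the sublevel sets of a Lyapunov function. It then appeals to Harris' theorem in the form given by \citet[Theorem 3.6]{H}; see also \cite{HM}.

In this note, we prove the same theorem without using any ergodic theorem for Markov chains. The state at time $n$ is the maximum of the damped initial state and of a field $W_n$ made from the innovations. The key point is that the ratio of the maximum of $W_n$ to its minimum is bounded by a constant that does not depend on $n$. Consequently, two copies of the chain driven by the same innovations are, at time $n$, \emph{either equal or both geometrically small}. In the second case the unbounded weight does no harm, and Markov's inequality finishes the proof. The argument needs no drift condition, small set or auxiliary norm, and it gives the best possible rate.

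The tools are classical. Driving several copies of a chain by the same noise is a standard device \citep[see, e.g.,][]{DF}. Exact coalescence is familiar for max-plus recursions through Borovkov's renovating events \citep[see][]{M}, and \cite{LT} obtain sharp rates for ordered chains on $[0,\infty)$ from a pathwise coupling. The iterated form of the recursion is used by \cite{DR}, \cite{EKR} and \cite{CKR}, and is closely related to the Mehler formula of \cite{CD}. The observation that one large innovation erases the past, with the lower bound on the innovation by its largest Poisson point, is how \cite{KR} obtain their one-step total variation bound. What we add is the dichotomy above, which treats all $n$ steps and the weight at once.

Section \ref{Sec_Model} defines the chain. Section \ref{Sec_Ergodicity} contains the proof, followed by an extension to other innovations, and Section \ref{Sec_Conclusion} concludes. We write $\vee$ and $\bigvee$ for pointwise maxima and suprema, and $'$ for transposition.

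\section{The max-stable Markov chain on the sphere}
\label{Sec_Model}

Let $\Sp$ be the unit sphere of $\mathbb{R}^3$ and $\lambda$ its surface measure, of total mass $4\pi$. The state space $\Cs$ consists of the continuous functions from $\Sp$ to $(0,\infty)$. It carries the distance given by the supremum norm $\|\cdot\|_\infty$ and the associated Borel $\sigma$-field. Fix $\kappa\geq0$ and consider the von Mises--Fisher density
$$
f(\bx;\bmu)=\frac{\kappa}{4\pi\sinh\kappa}\exp(\kappa\bmu'\bx),\qquad \bx,\bmu\in\Sp,
$$
where $\kappa/\sinh\kappa$ is read as $1$ if $\kappa=0$. The innovation field is
\begin{equation}
\label{Eq_Z}
Z(\bx)=\bigvee_{i=1}^\infty U_i f(\bx;\bmu_i),\qquad \bx\in\Sp,
\end{equation}
where $(U_i,\bmu_i)_{i\geq1}$ is a Poisson point process on $(0,\infty)\times\Sp$ with intensity $\Lambda=u^{-2}\mathrm{d}u\times\lambda(\mathrm{d}\bmu)$.

We need two facts about $Z$. Put $c=e^{2\kappa}\geq1$ and $\sigma=\kappa e^\kappa/\sinh\kappa\geq1$, so that each $f(\cdot;\bmu)$ has maximum $\sigma/(4\pi)$ and minimum $\sigma/(4\pi c)$. The number of $U_i$ above a level $u>0$ is Poisson with mean $4\pi/u$. Hence there is almost surely (a.s.) a largest one, say $U_1$, and $4\pi/U_1$ is standard exponential. Only the finitely many points with $U_i\geq U_1/c$ can contribute to \eqref{Eq_Z}, so $Z\in\Cs$ a.s.\ \citep[this is the argument of][Theorem 4]{S}. Moreover, $\|Z\|_\infty=\sigma U_1/(4\pi)$ and $Z\geq U_1f(\cdot;\bmu_1)$, whence
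\begin{equation}
\label{Eq_Facts}
\|Z\|_\infty\leq c\min Z
\qquad\text{and}\qquad
\E\big[\|Z\|_\infty^p\big]=\sigma^p\,\Gamma(1-p)\quad\text{for all real }p<1,
\end{equation}
where $\Gamma$ is the gamma function.

Now fix $a\in(0,1)$ and a rotation matrix $R$, and define $T:\Cs\to\Cs$ by $(Th)(\bx)=a\,h(R\bx)$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. The chain of \cite{KR}, started from $h\in\Cs$, is
\begin{equation}
\label{Eq_Chain}
X_0^h=h,\qquad X_n^h=TX_{n-1}^h\vee(1-a)Z_n,\quad n\geq1.
\end{equation}
As $T$ commutes with maxima, induction gives
\begin{equation}
\label{Eq_Iterated}
X_n^h=T^nh\vee W_n,\qquad\text{where}\quad W_n=(1-a)\bigvee_{k=1}^nT^{n-k}Z_k.
\end{equation}

\section{Invariant measure and geometric ergodicity}
\label{Sec_Ergodicity}

The invariant measure is known \citep[Theorem 1]{EKR}. We include the verification to keep the note self-contained.

\begin{Th}
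\label{Th_Invariance}
The distribution $\pi_\star$ of $Z$ is invariant for the chain \eqref{Eq_Chain}.
\end{Th}

\begin{proof}
Take $Z$ independent of $Z_1$. Since $f(R\bx;\bmu)=f(\bx;R'\bmu)$, the field $TZ$ is given by \eqref{Eq_Z} with the points $(aU_i,R'\bmu_i)$, which form a Poisson process of intensity $a\Lambda$. In the same way, $(1-a)Z_1$ comes from an independent Poisson process of intensity $(1-a)\Lambda$. The union of the two is a Poisson process of intensity $\Lambda$, so $TZ\vee(1-a)Z_1$ has distribution $\pi_\star$.
\end{proof}

Fix $\gamma\in(0,1)$ and let $L(h)=\|h\|_\infty^\gamma=\|h^\gamma\|_\infty$. For a measurable function $\varphi:\Cs\to\mathbb{R}$, set
$$
\|\varphi\|_L=\sup_{h\in\Cs}\frac{|\varphi(h)|}{1+L(h)},\qquad
(\Pk^n\varphi)(h)=\E\big[\varphi(X_n^h)\big],\qquad
\pi_\star(\varphi)=\int_{\Cs}\varphi\,\mathrm{d}\pi_\star.
$$
Both integrals converge absolutely when $\|\varphi\|_L<\infty$, by \eqref{Eq_Facts} and the bound $L(X_n^h)\leq L(h)+\sum_{k=1}^nL(Z_k)$. The next statement is the main theorem of \cite{KR}, with explicit constants.

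\begin{Th}[Geometric ergodicity]
\label{Th_Main}
The measure $\pi_\star$ is the only invariant probability measure of the chain \eqref{Eq_Chain}. For every $n\geq1$ and every measurable $\varphi:\Cs\to\mathbb{R}$ with $\|\varphi\|_L<\infty$,
\begin{equation}
\label{Eq_Main}
\|\Pk^n\varphi-\pi_\star(\varphi)\|_L\leq C\rho^n\,\|\varphi-\pi_\star(\varphi)\|_L,
\end{equation}
where $\rho=a^\gamma$ and $C=2(c\sigma)^\gamma\,\Gamma(1-\gamma)\,\{1+(1-a)^{-\gamma}\}$.
\end{Th}

\begin{proof}
The inequality $\|w\|_\infty\leq c\min w$ is preserved by rotations, by positive multiples and by maxima. It therefore passes from the $Z_k$ to $W_n$. Let $h,g\in\Cs$ and
$$
s=c^\gamma\rho^n\{L(h)+L(g)\}.
$$
In view of \eqref{Eq_Iterated}, there are two cases.
\begin{itemize}
\item If $L(W_n)\geq s$, then $\min W_n\geq\|W_n\|_\infty/c\geq a^n\max\{\|h\|_\infty,\|g\|_\infty\}$, so $X_n^h=W_n=X_n^g$.
\item If $L(W_n)<s$, then $L(X_n^h)=\max\{\rho^nL(h),L(W_n)\}\leq s$, and likewise $L(X_n^g)\leq s$.
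\end{itemize}
Since $W_n\geq(1-a)Z_n$, Markov's inequality and \eqref{Eq_Facts} bound the probability of the second case:
$$
\Pb(L(W_n)<s)\leq s\,\E\big[L(W_n)^{-1}\big]\leq s\,(1-a)^{-\gamma}\sigma^{-\gamma}\,\Gamma(1+\gamma)\leq s\,(1-a)^{-\gamma}.
$$
Therefore
$$
|(\Pk^n\varphi)(h)-(\Pk^n\varphi)(g)|\leq2\|\varphi\|_L\,(1+s)\,\Pb(L(W_n)<s)\leq2\|\varphi\|_L\,\{(1-a)^{-\gamma}+1\}\,s.
$$
We integrate over $g$ with respect to $\pi_\star$. As $\pi_\star(\Pk^n\varphi)=\pi_\star(\varphi)$ and $\pi_\star(L)=\sigma^\gamma\Gamma(1-\gamma)\geq1$, this gives
$$
|(\Pk^n\varphi)(h)-\pi_\star(\varphi)|\leq C\rho^n\,\|\varphi\|_L\,\{1+L(h)\},
$$
and \eqref{Eq_Main} follows on replacing $\varphi$ by $\varphi-\pi_\star(\varphi)$. Finally, if $\eta$ is an invariant probability measure and $\varphi$ is bounded, then $\eta(\varphi)=\eta(\Pk^n\varphi)\to\pi_\star(\varphi)$ by dominated convergence, so $\eta=\pi_\star$.
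\end{proof}

\begin{Rq}
\label{Rq_Optimal}
No $\rho<a^\gamma$ is possible in \eqref{Eq_Main}, whatever the constant $C$. Indeed, for a constant function $h$, \eqref{Eq_Iterated} gives $(\Pk^nL)(h)\geq a^{\gamma n}L(h)$. Letting $h$ tend to infinity, we find $\|\Pk^nL-\pi_\star(L)\|_L\geq a^{\gamma n}$ for all $n\geq1$, whereas $\|L-\pi_\star(L)\|_L<\infty$.
\end{Rq}

\cite{KR} also point out that their result extends to other densities, to bounded innovations and to other compact sets. The ratio bound in \eqref{Eq_Facts} may then fail, but the independence of the innovations can take its place. The following result plays no part in the proof of Theorem \ref{Th_Main}.

\begin{Th}
\label{Th_General}
Replace $\Sp$ by a non-empty compact metric space $\mathcal{K}$, the rotation $R$ by a continuous map from $\mathcal{K}$ to itself, and $Z$ by any random element of $\Cs=\Cs(\mathcal{K},(0,\infty))$ such that $\E[L(Z)]<\infty$. Then the chain \eqref{Eq_Chain} has a unique invariant probability measure $\pi_\star$. It satisfies $\pi_\star(L)<\infty$, and \eqref{Eq_Main} holds with $\rho=a^\gamma$ and some finite constant $C$.
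\end{Th}

\begin{proof}
Write $\xi_k=(1-a)Z_k$ and $b=\E[L(\xi_1)]/(1-\rho)$. Formula \eqref{Eq_Iterated} remains valid and $L(Th)\leq\rho L(h)$, so the sum $\sum_{j\geq0}L(T^j\xi_{j+1})$ has expectation at most $b$. In particular, its terms tend to zero a.s. Thus $Y=\bigvee_{j\geq0}T^j\xi_{j+1}$ is a.s.\ a uniform limit of finite maxima and belongs to $\Cs$, and $\E[L(Y)]\leq b$. We have $Y=T\tilde Y\vee\xi_1$, where $\tilde Y$ is a copy of $Y$ independent of $\xi_1$. Hence the distribution $\pi_\star$ of $Y$ is invariant.

Since $\min\xi_1>0$, we can choose $\delta>0$ with $\Pb(\min\xi_1<\delta)\leq\rho$. Given $h,g\in\Cs$, let $M=\max\{\|h\|_\infty,\|g\|_\infty\}$ and let $N\geq0$ be the smallest integer such that $a^{N+1}M\leq\delta$. By minimality, $\rho^{-N}\leq1+(M/\delta)^\gamma$. If $\min\xi_k\geq\delta$ for some $k>N$, then $X_k^h=W_k=X_k^g$, and the two chains agree from then on. So $X_n^h=X_n^g$ outside the event
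$$
A=\{\min\xi_k<\delta\text{ for all }k\text{ with }N<k\leq n\}.
$$
This event imposes $\max\{n-N,0\}$ independent conditions, each of probability at most $\rho$, and any given $\xi_k$ enters at most one of them. Consequently,
$$
\Pb(A)\leq\rho^{n-N}\qquad\text{and}\qquad\E[L(\xi_k)\mathbf{1}_A]\leq\rho^{n-N-1}\,\E[L(\xi_1)].
$$
Both $L(X_n^h)$ and $L(X_n^g)$ are at most $\rho^nM^\gamma+\sum_{k=1}^n\rho^{n-k}L(\xi_k)$. It follows that
\begin{align*}
|(\Pk^n\varphi)(h)-(\Pk^n\varphi)(g)|
&\leq2\|\varphi\|_L\,\rho^n\big\{M^\gamma+(1+b/\rho)\rho^{-N}\big\}\\
&\leq C_0\,\rho^n\,\|\varphi\|_L\,\{1+L(h)+L(g)\},
\end{align*}
where $C_0$ depends only on $b$, $\rho$, $\delta$ and $\gamma$. Integrating over $g$ with respect to $\pi_\star$ and centring $\varphi$ gives \eqref{Eq_Main} with $C=C_0(1+b)$. Uniqueness follows as in Theorem \ref{Th_Main}.
\end{proof}

The moment condition holds when $Z$ is bounded by a constant. It also holds for \eqref{Eq_Z} with $f$ replaced by any positive continuous function on $\Sp\times\Sp$, since $\|Z\|_\infty$ is then at most a constant multiple of $U_1$.

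\section{Conclusion}
\label{Sec_Conclusion}

The geometric ergodicity theorem of \cite{KR} follows from the iterated recursion \eqref{Eq_Iterated}, the two facts \eqref{Eq_Facts} and Markov's inequality, and the optimal rate in the norm $\|\cdot\|_L$ is $a^\gamma$. Our arguments rely on the innovations being bounded and bounded away from zero along each sample path, which the compactness of the sphere ensures. They therefore do not address the chains indexed by $\mathbb{R}^2$ in \citet[Section 3.1]{EKR}.

\end{document}
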